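# Convex hulls of tensors of bounded rank: the cost of approaching the boundary of the spectral ball

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix in the spectral unit ball whose nuclear norm is at most an integer $k$ is a convex combination of matrices of rank at most $k$ in that ball. We study how far this extends to real tensors. In every order, rank $2+22k/\varepsilon$ suffices if the spectral norm is at most $1-\varepsilon$. For third-order tensors, this is optimal up to an absolute constant when $\varepsilon\le 1/2$ and $k\ge 1/\varepsilon$. For third-order tensors and fixed $k>2$, the rank needed lies between two positive powers of $\log(1/\varepsilon)$ as $\varepsilon\to0$. On the boundary of the ball, there are $n\times n\times n$ tensors of nuclear norm arbitrarily close to 2 at which the convex hull of the rank is at least $n^2/3-O(n^{3/2})$.

**Keywords** Tensor rank · Spectral norm · Nuclear norm · Convex and quasiconvex hulls · Low-rank approximation

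## 1 Introduction

The use of the nuclear norm in place of the rank is justified, for matrices, by exact convexification formulas. The same substitution is made for tensors, although the singular value decomposition behind those formulas is no longer available. We ask what remains of them. We begin with the notation.

- Tensors of order $d$ are elements of a tensor product of $d$ finite-dimensional real Euclidean spaces, identified with multilinear forms. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$.
- An *atom* is a tensor $x_1\otimes\cdots\otimes x_d$ with all $|x_i|\le1$. The rank of $T$ is the least number of multiples of atoms with sum $T$.
- The spectral norm $\|T\|_{sp}$ is the maximum of $\langle T,a\rangle$ over atoms $a$, and $\mathbb B$ is its unit ball. The dual norm is the nuclear norm $\|\cdot\|_*$, whose unit ball is the convex hull of the atoms (see [7]). Expanding $T\in X\otimes Y\otimes Z$ along orthonormal bases of any two factors, say $X$ and $Y$, gives
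$$\operatorname{rank}T\le\dim X\dim Y,\qquad \|T\|_*\le\dim X\dim Y\,\|T\|_{sp}.\tag{1}$$
- The two sets to be compared are
$$S_K:=\{T\in\mathbb B\mid\operatorname{rank}T\le K\},\qquad \mathcal C(k,\varepsilon):=\{T\mid\|T\|_{sp}\le1-\varepsilon,\ \|T\|_*\le k\}.$$
- The function $\operatorname{rank}_1$ is the rank on $\mathbb B$ and $+\infty$ elsewhere. Its largest convex and quasiconvex minorants are $\operatorname{co}(\operatorname{rank}_1)$ and $\operatorname{rank}_{1,q}$. They satisfy (see [3, 9])
$$\operatorname{co}(\operatorname{rank}_1)(T)\le\operatorname{rank}_{1,q}(T)=\min\{K\mid T\in\operatorname{co}S_K\}\qquad(T\in\mathbb B).$$

For matrices and integer $k$, Hiriart-Urruty and Le [9] proved that
$$\operatorname{co}S_k=\mathcal C(k,0).\tag{2}$$
They deduced that $\operatorname{rank}_{1,q}=\lceil\|\cdot\|_*\rceil$ on $\mathbb B$, and recovered Fazel's formula $\operatorname{co}(\operatorname{rank}_1)=\|\cdot\|_*$ there [5].

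The inclusion $\subset$ in (2) is known to fail in order three, by an unbounded factor. The tensor of $n\times n$ matrix multiplication has spectral norm 1 and nuclear norm $n^3$ (Derksen [4]), but rank $O(n^{\log_27})$ (Strassen [14]). In a related setting, Romera-Paredes and Pontil [13] showed that the mean nuclear norm of the unfoldings can be smaller than the convex hull of their mean rank, on the set where all unfoldings are contractions.

Our subject is the inclusion $\supset$, for which we know of no earlier quantitative version for tensors. Let $\Psi(k,\varepsilon)$ and $\Phi(k,\varepsilon)$ be the suprema of $\operatorname{co}(\operatorname{rank}_1)$ and of $\operatorname{rank}_{1,q}$ over $\mathcal C(k,\varepsilon)$, taken over third-order tensors of all sizes. Thus $\Psi\le\Phi$. For matrices, both quantities would be at most $\lceil k\rceil$, whatever $\varepsilon\ge0$. We prove the following.

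- For $0<\varepsilon\le1/2$ and $k\ge1/\varepsilon$, both $\Psi$ and $\Phi$ are of order $k/\varepsilon$ (Sect. 2).
- For fixed $k>2$ and $\varepsilon\to0$, both are $(\log(1/\varepsilon))^{\Theta(k)}$ (Sect. 3).
- For $k>2$ and $\varepsilon=0$, both are infinite. In size $n\times n\times n$, the convex hull of the rank asymptotically reaches the generic rank on $\mathcal C(k,0)$ (Sect. 4).

All our lower bounds come from affine minorants of $\operatorname{rank}_1$, so they also hold for the closed convex hull. They persist when the spaces are enlarged, and in every order $d\ge3$. Indeed, neither orthogonal projection in a factor nor contraction with a unit vector increases the rank or the spectral norm.

## 2 The main result

**Theorem 1**

(i) *Let $k,\varepsilon>0$. Every tensor $T$, of any order, with $\|T\|_*\le k$ is the arithmetic mean of finitely many tensors $S$ such that*
$$\operatorname{rank}S\le2+22k/\varepsilon,\qquad\|S-T\|_{sp}\le\varepsilon.$$
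*In particular, $\mathcal C(k,\varepsilon)\subset\operatorname{co}S_{2+22k/\varepsilon}$.*

(ii) *There is an absolute constant $c>0$ such that, for $k\ge1$ and $0<\varepsilon\le1/2$,*
$$\Psi(k,\varepsilon)\ge c\min(k/\varepsilon,\ k^2).$$

*Hence $ck/\varepsilon\le\Psi(k,\varepsilon)\le\Phi(k,\varepsilon)\le23k/\varepsilon$ whenever $0<\varepsilon\le1/2$ and $k\ge1/\varepsilon$.*

*Proof* We treat the two bounds in turn.

**Upper bound**

We use repeated halving, as in discrepancy theory [11]. Each halving is corrected by the greedy energy argument of Frieze and Kannan [8] (see [6] for tensors).

**Lemma 1** *Let $Y$ be a sum of $m$ atoms and let $L>1$. Then $Y=Y'+Y''$, where $\|Y'-Y''\|_{sp}\le L$ and each of $Y',Y''$ is a sum of at most $\frac{m+1}2\cdot\frac L{L-1}$ atoms.*

*Proof of Lemma 1* Put $q=\lceil m/2\rceil$ and write $Y=\sum_{i=1}^q(a_i+b_i)$, adding a zero atom if necessary. For independent random signs, the mean of $\|\sum\pm(a_i-b_i)\|_F^2$ is at most $4q$. After exchanging some $a_i$ with $b_i$, the tensors $Y'=\sum a_i$ and $Y''=\sum b_i$ therefore satisfy $\|Y'-Y''\|_F^2\le4q$.

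As long as some atom $a$ has $\langle Y'-Y'',a\rangle>L$, replace $(Y',Y'')$ by $(Y'-a,Y''+a)$. This preserves the sum and lowers $\|Y'-Y''\|_F^2$ by at least $4(L-1)$. The process stops after at most $q/(L-1)$ steps. □

Put $\lambda=\varepsilon/11$. Write $T=\sum_{i=1}^pt_ia_i$ with atoms $a_i$, $t_i\ge0$ and $\sum t_i\le k$. Choose $J$ with $p2^{-J}\le1/(J+1)$. The tensor $2^JT/\lambda$ is a sum of $m_J\le2^Jk/\lambda+p$ atoms. Call it the piece of level $J$.

For $j=J,\dots,1$, split each piece of level $j$ into two pieces of level $j-1$, using Lemma 1 with $L_j=(j+1)^2$. We have
$$\prod_{j=1}^J\frac{L_j}{L_j-1}=\frac{2(J+1)}{J+2},\qquad\sum_{j\ge1}2^{-j}L_j=11.$$
So the number of atoms in a piece of level 0 is at most
$$\frac{2(J+1)}{J+2}\big(2^{-J}m_J+1\big)\le2\Big(\frac k\lambda+1\Big)=2+\frac{22k}\varepsilon.$$

When a piece $Y$ of level $j$ is split into $Y'+Y''$, we have $2^{-(j-1)}Y'-2^{-j}Y=2^{-j}(Y'-Y'')$. Summing over the levels shows that each piece $Y_0$ of level 0 satisfies $\|Y_0-T/\lambda\|_{sp}\le11$. The $2^J$ tensors $\lambda Y_0$ have mean $T$, which proves (i).

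**Lower bound**

We shall place a small multiple of a random tensor $G$ inside a tensor $T$, so that the terms of any convex decomposition of $T$ in $\mathbb B$ must often correlate with $G$. Two lemmas are needed.

**Lemma 2** *For each $\eta\in(0,1)$ there are $\delta>0$ and $n_0\ge1$ with the following property. For $n\ge n_0$, some $G\in(\mathbb R^n)^{\otimes3}$ has $\|G\|_{sp}\le1$, $\|G\|_F=n/8$, and*
$$\langle G,H\rangle\le\eta\|G\|_F\|H\|_F\quad\text{whenever }\operatorname{rank}H\le\delta n^2.$$

*Proof of Lemma 2* Let the $N=n^3$ entries of $\xi$ be independent random signs. We first use the standard net argument (cf. [15]). The unit sphere has a $\frac16$-net of at most $13^n$ points, and $\|\xi\|_{sp}$ is at most twice the maximum of $\xi(x,y,z)$ over the net. By Hoeffding's inequality, each of these values exceeds $4\sqrt n$ with probability at most $e^{-8n}$. Since $13^3<e^8$, we have $\|\xi\|_{sp}\le8\sqrt n$ with probability tending to 1.

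Next consider the sets of indices $\{H>t\}$, where $t>0$ and $\operatorname{rank}H\le\delta n^2$. After increasing $t$ slightly and rescaling, we may assume that $t=1$ and that no entry equals 1. The entries of $H$ are cubic polynomials in $\ell=3n\lfloor\delta n^2\rfloor$ parameters.

Warren's theorem [16] states that $N\ge\ell$ polynomials of degree at most 3 in $\ell$ real variables have at most $(12eN/\ell)^\ell$ strict sign patterns. For $\delta\le1/3$, there are thus at most $\exp(3\delta\log(4e/\delta)N)$ such sets. Put $\beta=\eta^2/8$ and choose $\delta$ so that this number is at most $\exp(\beta^2N/4)$.

The sum $\xi(A)$ of the entries in a fixed set $A$ exceeds $\beta N$ in absolute value with probability at most $2\exp(-\beta^2N/2)$. So, with probability tending to 1, all our sets satisfy $|\xi(A)|\le\beta N$. In that event, for $\operatorname{rank}H\le\delta n^2$ and every $s>0$,
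$$\langle\xi,H\rangle=\int_0^\infty\big[\xi(\{H>t\})-\xi(\{-H>t\})\big]dt\le2\beta Ns+\int_s^\infty\frac{\|H\|_F^2}{t^2}\,dt.$$
Optimizing in $s$ gives the bound $\eta\sqrt N\|H\|_F$. Take $G=\xi/(8\sqrt n)$. □

**Lemma 3** *Let $H\in(\mathbb R^n)^{\otimes3}$ and let $D_1,D_2,D_3$ be positive semidefinite quadratic forms. Suppose that $|H(u_1,u_2,u_3)|\le\sum D_i(u_i)$ whenever $\sum|u_i|^2=1$. Then $\|H\|_F\le3\sum\operatorname{tr}D_i$.*

*Proof of Lemma 3* By homogeneity, for all $u_1,u_2,u_3$,
$$|H(u_1,u_2,u_3)|\le\Big(\sum D_i(u_i)\Big)\Big(\sum|u_i|^2\Big)^{1/2}.$$
By a limiting argument and orthogonal changes of basis, we may take the forms diagonal with positive entries $(a_i),(b_j),(c_l)$.

Fix $i,j$ and put $\mu=\min(a_i,b_j)$. Take $u_1=\sqrt{\mu/a_i}\,e_i$ and $u_2=\sqrt{\mu/b_j}\,e_j$, and let $u_3$ be any unit vector supported on $\{l\mid c_l\le\mu\}$. We get $|H(e_i,e_j,u_3)|\le3\sqrt3\sqrt{a_ib_j}$, whence
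$$\sum_{l:\ c_l\le\min(a_i,b_j)}H_{ijl}^2\le27a_ib_j.$$
Sum over $i,j$, and argue likewise for the entries where $a_i$ or $b_j$ is the smallest of the three numbers. This gives
$$\|H\|_F^2\le27\sum_{i<j}\operatorname{tr}D_i\operatorname{tr}D_j\le9\Big(\sum\operatorname{tr}D_i\Big)^2.\qquad\square$$

Apply Lemma 2 with $\eta=1/(32\cdot810)$. Assume for now that $n\ge n_0$ and $\varepsilon\le1/1200$, and put $\gamma=600\varepsilon\le1/2$. Choose unit vectors $f_1,f_2,f_3\in\mathbb R^3$ with mutual inner products $1-2\gamma$.

Let $V=\mathbb R^3\times(\mathbb R^n)^3$. To each $S\in V^{\otimes3}$, symmetric or not, we attach the cubic form
$$p_S(\tau,u):=S(x,x,x),\qquad x=\big(\tau/\sqrt3,\ \sqrt{2/3}\,u\big),\quad u=(u_1,u_2,u_3).$$
Let $T$ be the symmetric tensor with
$$p_T(\tau,u)=\sum_{i=1}^3\langle f_i,\tau\rangle|u_i|^2+\gamma\,G(u_1,u_2,u_3).\tag{3}$$

*The norms of $T$.* Symmetrization does not increase the nuclear norm. So, by (1),
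$$\|T\|_*\le\tfrac{3\sqrt3}2\cdot3n+\big(\tfrac32\big)^{3/2}\gamma n^2\le8n+1200\,\varepsilon n^2.\tag{4}$$

By Banach's theorem [1], the spectral norm of the symmetric tensor $T$ is the maximum of $|T(x,x,x)|$ over $|x|=1$, that is, over $|\tau|^2+2|u|^2=3$. On this set, $|\tau||u|^2\le1$ and $|u|^3\le2$. For $u\ne0$, put $a_i=|u_i|^2/|u|^2$ and $q=a_1a_2+a_1a_3+a_2a_3$. Then
$$\Big|\sum a_if_i\Big|^2=1-4\gamma q,\qquad a_1a_2a_3\le q^2.$$
The two terms of (3) are thus bounded in absolute value by $1-2\gamma q$ and $2\gamma q$. Hence $T\in\mathbb B$.

*An inequality valid on $\mathbb B$.* Average $p_S$ over the four sign changes of $(u_1,u_2,u_3)$ whose product is $+1$. The result has the form
$$\bar p_S(\tau,u)=c_S(\tau)+\sum_iQ_i^\tau(u_i)+H_S(u_1,u_2,u_3),$$
where the $Q_i^\tau$ are quadratic forms and $H_S$ is trilinear. All these terms depend linearly on $S$. Up to a scalar, $H_S$ is a sum of six permuted blocks of $S$, so $\operatorname{rank}H_S\le6\operatorname{rank}S$. Put
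$$D_i^\tau(v):=(1-c_S(\tau))|v|^2-Q_i^\tau(v),\qquad\Delta(S):=\frac1{3n}\sum_{i=1}^3\operatorname{tr}D_i^{f_i}.$$
The function $\Delta$ is affine, and $\Delta((1-\varepsilon)T)=\varepsilon$.

Let $S\in\mathbb B$. For $|\tau|=|u|=1$,
$$1-\bar p_S(\tau,u)=\sum_iD_i^\tau(u_i)-H_S(u_1,u_2,u_3)\in[0,2].$$
Taking only one $u_i$ nonzero gives $0\le D_i^\tau(v)\le2$ for unit $v$. In particular, $\Delta(S)\ge0$. Changing the sign of $u_1$ shows that Lemma 3 applies to $H_S$ and the forms $D_i^{f_1}$.

To compare $D_i^{f_1}$ with $D_i^{f_i}$, let $\tau(\theta)$ run along a great circle, with $\tau(0)=f_i$ and $\tau(\theta_0)=f_1$. We can take $\theta_0^2\le\pi^2\gamma\le10\gamma$. For unit $v$, the function $\varphi(\theta)=D_i^{\tau(\theta)}(v)$ is a trigonometric polynomial of degree at most 3 with values in $[0,2]$. Bernstein's inequality gives $|\varphi''|\le9$, so
$$\varphi(\theta_0)\le\varphi(\theta_0)+\varphi(-\theta_0)\le2\varphi(0)+90\gamma.$$
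Lemma 3 now yields
$$\|H_S\|_F\le n\big(18\Delta(S)+810\gamma\big)\qquad(S\in\mathbb B).\tag{5}$$

*An affine minorant of the rank.* Set
$$\Lambda(S):=\frac{\langle G,H_S\rangle}{n\|G\|_F}-18\Delta(S).$$
By (5), $\Lambda\le810\gamma$ on $\mathbb B$. If moreover $\operatorname{rank}S\le\delta n^2/6$, Lemma 2 and (5) give $\Lambda(S)\le810\eta\gamma=\gamma/32$. Therefore
$$\operatorname{rank}_1\ \ge\ \frac{\delta n^2}6\cdot\frac{\Lambda-\gamma/32}{810\gamma}.$$
Since $\Lambda((1-\varepsilon)T)=(1-\varepsilon)\gamma/8-18\varepsilon\ge\gamma/16$, we obtain
$$\operatorname{co}(\operatorname{rank}_1)((1-\varepsilon)T)\ge\eta\delta n^2/6.$$

Take $n=\lfloor\frac1{50}\min(k,\sqrt{k/\varepsilon})\rfloor$. By (4), $(1-\varepsilon)T\in\mathcal C(k,\varepsilon)$. This proves (ii) when $n\ge n_0$ and $\varepsilon\le1/1200$.

In the remaining cases, $\min(k/\varepsilon,k^2)$ is at most an absolute constant times $k$, so it suffices to show that $\Psi(k,1/2)\ge k/2$. The linear function $S\mapsto\operatorname{tr}S(e_1,\cdot,\cdot)$ minorizes $\operatorname{rank}_1$. Its value at $\frac12\sum_{i\le2k}e_1\otimes e_i\otimes e_i\in\mathcal C(k,1/2)$ is at least $k/2$. □

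**Remarks**

1. Sampling $K$ atoms independently (Maurey's method [12]) preserves the mean and gives an expected error of at most $k/\sqrt K$. A greedy correction of one such sample lowers the spectral error to $O(k/K)$. Part (i) achieves this rate for every term while keeping the mean exact, which is what convexification requires.
2. Let $\Sigma_k$ be the set of elements of $\mathbb B$ that are sums of $k$ atoms. For matrices, $\Sigma_k=S_k$. Read in this way, (2) holds in every order up to a universal dilation:
$$\operatorname{co}\Sigma_k\subset\mathcal C(k,0)\subset25\operatorname{co}\Sigma_k\qquad(k=1,2,\dots).$$
Only the second inclusion for $k>25$ needs an argument. Apply the proof of (i) to $T/25$ with $\varepsilon=24/25$. It uses at most $2+22k/24\le k$ atoms in each term.

## 3 A first application: the two hulls at fixed nuclear norm

When $k$ is fixed, the bounds of Theorem 1 separate as $\varepsilon\to0$. The true growth is then much slower than $1/\varepsilon$.

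**Theorem 2**

(i) *For $k\ge1$ and $0<\varepsilon<1$,*
$$\Phi(k,\varepsilon)\le\big(2+\log(1/\varepsilon)\big)^{100k}.$$

(ii) *For each $k>2$ there is $c_k>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$\Psi(k,\varepsilon)\ge c_k\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{\lceil k\rceil-2}.$$

### 3.1 Proof of the upper bound

We confine the maximizers of the trilinear form near small subspaces, by a reduction of Lyapunov–Schmidt type. Theorem 1 is then applied away from those subspaces.

Let $T\in X\otimes Y\otimes Z$ belong to $\mathcal C(k,\varepsilon)$. On $W=X\times Y\times Z$ use the norm $|w|=\max(|x|,|y|,|z|)$. For a tensor $S$, define a bilinear map on $W$ by
$$b_S(w,w'):=\big(S(\cdot,y,z'),\ S(x,\cdot,z'),\ S(x,y',\cdot)\big).$$

Put $m=\lfloor16k\rfloor$. Each of the three matrix unfoldings of $T$ has nuclear norm at most $k$, so its singular values after the $m$-th are at most $1/16$. Let $P$ project each factor of $W$ onto its first $m$ singular directions (onto the whole factor if its dimension is smaller). With $Q=I-P$,
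$$|Qb_T(w,w')|\le|w||w'|/16.\tag{6}$$

Let $J=\lceil\log_4(1/\varepsilon)\rceil\ge1$. For $h\in PW$, define
$$w_1(h)=h,\qquad w_j(h)=\sum_{i=1}^{j-1}Qb_T(w_i(h),w_{j-i}(h)).$$
The map $w_j$ is a polynomial of degree $j$ in at most $3m$ variables. Hence all values of $w_1,\dots,w_J$ lie in a product $X'\times Y'\times Z'$ of subspaces, each of dimension at most $D=(J+1)^{48k}$.

In each factor, let $R'$ be the orthogonal projection onto this subspace and let $R=I-R'$. Consider
$$\Pi=R\otimes R\otimes I+R\otimes R'\otimes R+R'\otimes R\otimes R.$$
This operator multiplies the rank and the spectral norm by at most 3. Exchanging $R$ and $R'$ in its definition gives $I-\Pi$. So $\operatorname{rank}(T-\Pi T)\le3D^2$ by (1).

By Theorem 1(i), $T$ is a mean of tensors $U$ with $\operatorname{rank}U\le2+1056k$ and $\|U-T\|_{sp}\le1/48$. It is then also the mean of the tensors
$$S=T+E,\qquad E=\Pi(U-T).$$
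These satisfy $\|E\|_{sp}\le1/16$ and
$$\operatorname{rank}S\le3D^2+3(2+1056k)\le4D^2\le\big(2+\log(1/\varepsilon)\big)^{100k}.$$
It remains to prove that $S\in\mathbb B$.

Suppose that $\lambda:=\|S\|_{sp}>1$, attained at a triple of unit vectors $w=(x,y,z)$. Then $b_S(w,w)=\lambda w$. With $h=Pw$ and $B=\lambda^{-1}Qb_S$, this and (6) give
$$w=h+B(w,w),\qquad|B(v,v')|\le|v||v'|/8.$$

Define $v_1=h$ and $v_j=\sum_{i<j}B(v_i,v_{j-i})$. By induction, $|v_j|$ is at most $8^{1-j}$ times the $(j-1)$-th Catalan number, so $|v_j|\le2^{1-j}$. The sum $v=\sum v_j$ has $|v|\le2$ and solves $v=h+B(v,v)$. Subtracting the two equations gives $|v-w|\le\frac38|v-w|$. Thus $v=w$.

The map $b_E$ vanishes when both arguments lie in $X'\times Y'\times Z'$. By induction, $v_j=\lambda^{1-j}w_j(h)$ for $j\le J$. Consequently $|Rx|,|Ry|,|Rz|\le2^{1-J}$. Each term of $\Pi$ contains two factors $R$, so
$$|E(x,y,z)|\le\tfrac3{48}\,4^{1-J}\le\varepsilon.$$
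Hence $\lambda=T(x,y,z)+E(x,y,z)\le1$, a contradiction. □

### 3.2 Proof of the lower bound

Put $\ell=\lceil k\rceil-1\ge2$ and $\delta=k/\ell-1\in(0,1/2]$. Let $V_j$ be the space of symmetric tensors of order $j$ on $\mathbb R^\ell$, with the Frobenius norm. Its dimension is $\binom{j+\ell-1}{\ell-1}\le(j+1)^{\ell-1}$.

Fix an even integer $J\ge2$. The variables are $x=(w_0,w_2,\dots,w_J)$, $y=(w_1,w_3,\dots,w_{J-1})$ and $z\in\mathbb R^\ell$, where $w_j\in V_j$. Define
$$F(x,y,z)=\sum_{j=0}^{J-1}\delta_j\langle w_j\otimes z,w_{j+1}\rangle,\qquad\delta_0=1,\quad\delta_j=\delta(j+1)^{-\ell-1}\ \ (j\ge1).$$
By (1), $\|F\|_*\le\ell\sum\delta_j\dim V_j\le k$. Also, $\sigma:=\|F\|_{sp}$ lies in $[1,2]$. Thus $T=F/\sigma$ belongs to $\mathcal C(k,0)$.

By the Cauchy–Schwarz inequality, $\sigma$ is the maximum of $\sum\delta_j\alpha_j\alpha_{j+1}$ over nonnegative sequences whose even and odd parts are unit vectors. Fix an optimal $\alpha$. For every unit $z$, the choice $w_j=\alpha_jz^{\otimes j}$ gives a maximizer $(x(z),y(z),z)$ of $F$.

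The optimality conditions give $\sigma\alpha_j\ge\delta_{j-1}\alpha_{j-1}$ for $1\le j\le J$. Some $\alpha_j$ is at least $(J+1)^{-1/2}$, so
$$\alpha_J\ge(J+1)^{-1/2}\prod_{j<J}(\delta_j/2)\ge\exp(-C_kJ\log J),\tag{7}$$
where $C_k$ depends only on $k$.

Let $z$ be uniform on the unit sphere, let $g$ be a standard Gaussian vector, and let $p\in V_J$ be a unit vector. The Hermite component of degree $J$ of $\langle p,g^{\otimes J}\rangle$ has mean square $J!$. Therefore
$$\mathbb E\langle p,z^{\otimes J}\rangle^2=\frac{\mathbb E\langle p,g^{\otimes J}\rangle^2}{\mathbb E|g|^{2J}}\ge\frac{J!}{\ell(\ell+2)\cdots(\ell+2J-2)}\ge\ell^{-J}.$$

For $S\in\mathbb B$,
$$\Delta(S):=2-2\,\mathbb E\,S(x(z),y(z),z)\ \ge\ \mathbb E|S(\cdot,y(z),z)-x(z)|^2.$$
If $\operatorname{rank}S<\dim V_J$, some unit $p\in V_J$ has $S(p,\cdot,\cdot)=0$. Taking the component along $p$ gives $\Delta(S)\ge\kappa:=\alpha_J^2\ell^{-J}$. So the affine function $(1-\Delta/\kappa)\dim V_J$ minorizes $\operatorname{rank}_1$.

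Since $\Delta((1-\varepsilon)T)=2\varepsilon$, we get
$$\Psi(k,\varepsilon)\ge\tfrac12\dim V_J\ge\frac{J^{\ell-1}}{2(\ell-1)!}\qquad\text{if }\varepsilon\le\kappa/4.$$
By (7), for small $\varepsilon$ this condition holds for an even $J$ of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. □

## 4 A further step: the convex hull of the rank on the boundary

Theorem 2 implies that $\Psi(k,0)=\infty$ for $k>2$. We now measure this failure in a given size. In $(\mathbb R^n)^{\otimes3}$, let
$$T_0=e_1\otimes(e_1\otimes e_1+e_2\otimes e_2).$$
This is the $2\times2$ identity matrix regarded as a tensor. Its spectral norm is 1, and its rank and nuclear norm are 2.

**Theorem 3** *There is an absolute constant $C$ such that, for every $n\ge2$, every neighborhood of $T_0$ in $(\mathbb R^n)^{\otimes3}$ contains a tensor $T$ with $\|T\|_{sp}=1$ and*
$$\operatorname{co}(\operatorname{rank}_1)(T)\ge n^2/3-Cn^{3/2}.$$

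*Proof* We may assume that $n$ is large. The form $T_0$ attains its norm along a circle. We first bend this circle so that bilinear forms restricted to it produce about $n^2$ independent functions. We then prescribe generic values along it.

**Choice of frequencies**

Let $m$ be the largest integer such that $2(m+4q+2)\le n$, where $q=\lceil\sqrt m\,\rceil$. Then $m=n/2-O(\sqrt n)$. Put
$$H=\{2i,\,2qi\mid1\le i\le q\},\qquad A_1=H\cup\{2m\}\cup2mH,\qquad A_0=A_1\cup\{0\},$$
$$A_2=1+\big(A_1\cup\{0,2,\dots,2m-2\}\big),\qquad A_3=1+\big(A_1\cup\{0,4m,\dots,4m^2\}\big).$$
Every integer in $[0,m]$ is of the form $i+qi'$ with $0\le i,i'\le q$. It follows that:

- every element of $A_1$ other than 2 is a sum of two elements of $A_1$;
- both $A_2$ and $A_3$ contain $1+A_0$ and are contained in $1+A_0+A_0$.

Regard $X=\mathbb R\times\mathbb C^{A_1}$, $Y=\mathbb C^{A_2}$ and $Z=\mathbb C^{A_3}$ as real Euclidean spaces. Then $\dim X=O(\sqrt n)$ and $\dim Y,\dim Z\le n$. Write $x_0$ for the real coordinate of $x$, and set $y_{-b}=\bar y_b$, $z_{-c}=\bar z_c$. Define
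$$F_\delta(x,y,z)=x_0\operatorname{Re}(y_1\bar z_1)+\delta\operatorname{Re}\sum_{\substack{a\in A_1,\ b\in\pm A_2,\ c\in\pm A_3\\a+b+c=0}}x_ay_bz_c.$$
In suitable orthonormal bases, $F_0=T_0$.

**Lemma 4** *For small $\delta>0$, the maximizers of $F_\delta$ over triples of unit vectors are, up to replacing $(x,y)$ by $(-x,-y)$, exactly the points of a curve*
$$x_a(\theta)=\hat x_ae^{ia\theta},\qquad y_b(\theta)=\hat y_be^{ib\theta},\qquad z_c(\theta)=\hat z_ce^{ic\theta},$$
*all of whose amplitudes $\hat x_a,\hat y_b,\hat z_c$ are positive.*

*Proof of Lemma 4* The argument is of Perron–Frobenius type. Call $x_0,y_1,z_1$ *reached*. Call a further coordinate reached when it occurs in a monomial of $F_\delta$ whose other two coordinates are already reached.

All coordinates are reached. Indeed, $y_1,z_1$ give $x_2$. For $a\in A_1$ and $a'\in A_0$, the pair $x_a,z_{a'+1}$ gives $y_{a+a'+1}$, and the pair $x_a,y_{a'+1}$ gives $z_{a+a'+1}$, whenever these coordinates exist. Finally, $y_{a+1},z_1$ give $x_a$. By the first property above and induction on $a\in A_1$, we reach all $x_a,y_{a+1},z_{a+1}$. The second property gives the rest.

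Replacing all coordinates by their moduli does not decrease $F_\delta$. Among nonnegative unit vectors, $F_0$ has the single maximizer $x_0=y_1=z_1=1$. Near this point, use the other real coordinates as a chart on the product of the real spheres. The Hessian of $F_0$ at the origin of the chart is $-I$. For small $\delta$, all nonnegative maximizers of $F_\delta$ therefore lie in a ball of the chart on which $F_\delta$ is strictly concave. So there is exactly one, say $(\hat x,\hat y,\hat z)$, and $\hat x_0,\hat y_1,\hat z_1>0$.

At this maximizer, each coordinate times $\|F_\delta\|_{sp}$ equals the corresponding partial derivative, which is a sum of nonnegative terms. Positivity thus spreads to the coordinates in the order in which they are reached.

Any other maximizer has the same moduli and makes every monomial real and positive. After a sign change, $x_0>0$, so $y_1$ and $z_1$ have a common argument $\theta$. Following the same order again, each coordinate of index $j$ has argument $j\theta$. Conversely, $F_\delta$ is constant along the curve. □

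Fix such a $\delta$, and regard $F=F_\delta/\|F_\delta\|_{sp}$ as a bilinear map $Y\times Z\to X$. On unit vectors, $|F(y,z)|\le1$, with equality exactly at the pairs $(\pm y(\theta),z(\theta))$.

Let $\mathcal P$ be the space of real trigonometric polynomials in $2\theta$ of degree at most $M=2m^2$. The sums $b+c$ with $b\in\pm\{1,3,\dots,2m-1\}$ and $c\in\{1,1+4m,\dots,1+4m^2\}$ cover the even integers in $[0,4m^2]$. Taking real and imaginary parts of $y_bz_c$, we see that every element of $\mathcal P$ is a real bilinear form evaluated at $(y(\theta),z(\theta))$.

**Generic values along the curve**

Put $p=n-\dim X-2$ and
$$R=\frac{p\dim\mathcal P}{3n}=\frac{p(4m^2+1)}{3n}=\frac{n^2}3-O(n^{3/2}).$$
For a bilinear map $S$ on $Y\times Z$, write $S[\theta]=S(y(\theta),z(\theta))$. Let $\Gamma$ be the cone of functions $S[\cdot]$, where $S:Y\times Z\to\mathbb R^p$ has tensor rank less than $R$.

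This cone lies in a finite-dimensional space and is the image of a polynomial map in fewer than $3nR=\dim\mathcal P^p$ variables. Neither polynomial images nor closures raise the dimension of a semialgebraic set [2, Sect. 2.8]. Hence some $g\in\mathcal P^p$ lies at a positive root mean square distance $\kappa$ from $\Gamma$. Rescaling $g$ and $\kappa$, we may assume that $|g(\theta)|\le1$ for all $\theta$.

The function $1-|g|^2$ is a nonnegative trigonometric polynomial in $2\theta$ of degree at most $2M$. By the Fejér–Riesz theorem, it equals $|r(e^{2i\theta})|^2$ for a complex polynomial $r$ of degree at most $2M$. The real and imaginary parts $g_1,g_2$ of $e^{-2iM\theta}r(e^{2i\theta})$ belong to $\mathcal P$. So there is a bilinear map $E:Y\times Z\to\mathbb R^{p+2}$ with
$$E[\theta]=(g(\theta),g_1(\theta),g_2(\theta)),\qquad|E[\theta]|=1.$$

**The example**

For $\gamma>0$, let $\sigma_\gamma$ be the spectral norm of $(F,\gamma E):Y\times Z\to X\times\mathbb R^{p+2}=\mathbb R^n$, and put $T=(F,\gamma E)/\sigma_\gamma$. Over pairs of unit vectors,
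$$\sigma_\gamma^2=\max\big(|F(y,z)|^2+\gamma^2|E(y,z)|^2\big)\ge1+\gamma^2.$$
As $\gamma\to0$, maximizing pairs can accumulate only where $|F|=1$, and there $|E|=1$. Therefore
$$\sigma_\gamma^2=1+\gamma^2+o(\gamma^2).\tag{8}$$

With $\mathbb E$ denoting the mean over $\theta$, consider the affine function
$$\Delta(S):=\mathbb E\big(1-2\langle S[\theta],T[\theta]\rangle+|T[\theta]|^2\big).$$
For $S\in\mathbb B$, we have $\Delta(S)\ge\mathbb E|S[\theta]-T[\theta]|^2$. If also $\operatorname{rank}S<R$, the $p$ coordinates carrying $g$ give $\Delta(S)\ge\gamma^2\kappa^2/\sigma_\gamma^2$. Thus
$$\operatorname{rank}_1\ \ge\ R\Big(1-\frac{\sigma_\gamma^2}{\gamma^2\kappa^2}\,\Delta\Big).$$
By (8), $\Delta(T)=1-(1+\gamma^2)/\sigma_\gamma^2=o(\gamma^2)$. So $\operatorname{co}(\operatorname{rank}_1)(T)\ge R-1$ for small $\gamma$.

Finally, embed $Y$ and $Z$ in $\mathbb R^n$. Choosing first $\delta$ and then $\gamma$ small places $T$ in any prescribed neighborhood of $T_0$. □

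**Remarks**

1. For $k>2$, the inclusion $\mathcal C(k,0)\subset\operatorname{co}S_K$ in $(\mathbb R^n)^{\otimes3}$ requires $K\ge n^2/3-O(n^{3/2})$. The order $n^2$ cannot be exceeded, by (1). The leading term $n^2/3$ is that of the generic complex rank, which is $\lceil n^3/(3n-2)\rceil$ for $n\ne3$ [10].
2. For matrices, $\operatorname{co}(\operatorname{rank}_1)$ is continuous on $\mathbb B$. For $n\times n\times n$ tensors with $n$ large it is not, since its value at $T_0$ is 2. In particular, no norm can replace the nuclear norm in Fazel's formula.
3. We have $\Phi(1,0)=1$, while $\Phi(k,0)=\infty$ for every $k>2$. We have not determined where in $[1,2]$ the transition occurs, nor the exact exponent in Theorem 2.

## References

1. Banach, S.: Über homogene Polynome in $(L^2)$. Studia Math. **7**, 36–44 (1938)
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
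3. Crouzeix, J.-P.: Contributions à l'étude des fonctions quasiconvexes. Thesis, Université de Clermont-Ferrand II (1977)
4. Derksen, H.: On the nuclear norm and the singular value decomposition of tensors. Found. Comput. Math. **16**, 779–811 (2016)
5. Fazel, M.: Matrix rank minimization with applications. Ph.D. thesis, Stanford University (2002)
6. Fernandez de la Vega, W., Kannan, R., Karpinski, M., Vempala, S.: Tensor decomposition and approximation schemes for constraint satisfaction problems. In: Proc. 37th ACM STOC, pp. 747–754 (2005)
7. Friedland, S., Lim, L.-H.: Nuclear norm of higher-order tensors. Math. Comp. **87**, 1255–1281 (2018)
8. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**, 175–220 (1999)
9. Hiriart-Urruty, J.-B., Le, H.Y.: Convexifying the set of matrices of bounded rank: applications to the quasiconvexification and convexification of the rank function. Optim. Lett. (2011). doi:10.1007/s11590-011-0304-4
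10. Lickteig, T.: Typical tensorial rank. Linear Algebra Appl. **69**, 95–120 (1985)
11. Matoušek, J.: Geometric Discrepancy. Springer, Berlin (1999)
12. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, exp. 5, École Polytechnique (1980–1981)
13. Romera-Paredes, B., Pontil, M.: A new convex relaxation for tensor completion. arXiv:1307.4653 (2013)
14. Strassen, V.: Gaussian elimination is not optimal. Numer. Math. **13**, 354–356 (1969)
15. Tomioka, R., Suzuki, T.: Spectral norm of random tensors. arXiv:1407.1870 (2014)
16. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. **133**, 167–178 (1968)
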